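# The Price of an Unknown Score Function in High-Dimensional Single-Index Models with Gaussian Copula Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the score function of the covariates is known, a thresholded average derivative recovers an $s$-sparse index at the oracle rate $\sqrt{s\log p/n}$. Liu and Tao estimate the score under a Gaussian copula and give conditions under which this rate survives. We show how far their conditions on the precision matrix can be relaxed.

We consider bounded smooth links with a non-vanishing average derivative, and margins that are smooth bi-Lipschitz images of a normal law. The copula correlation matrix has bounded spectral norm. Its inverse has bounded diagonal, at most $d$ non-zero entries per column, and largest eigenvalue at most $\kappa$. For $n\le p\le \exp(n^{1/4})$ and $s\le \min\{p^\eta,n/\log p\}$ with $\eta<1/2$, the minimax Euclidean error is

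$$\sqrt{\frac{s\log p}{n}}+\min\{d,\,s,\,\sqrt{s\kappa}\}\,\frac{\sqrt s\,\log p}{n},$$

truncated at one, up to logarithmic factors in the second term. That term is absent when the covariate law is known. The rate is exact for $d\ge s$. If also $\kappa\ge s$, consistency requires $n\gg s^{3/2}\log p$ instead of $n\gg s\log p$. The lower bound holds in probit models with normal covariates, whereas the second term disappears if every margin is bounded away from normality. The matching estimators use exhaustive search.

**Keywords:** average derivatives; Gaussian copula; minimax lower bound; multicollinearity; single-index models

## 1 Introduction

Consider i.i.d. observations from the single-index model

$$Y_i=m(X_i^\top\beta_0)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad i=1,\dots,n, \tag{1.1}$$

where the link $m$ is unknown and $\beta_0\in\mathbb R^p$ is an $s$-sparse unit vector. Let $S$ be minus the gradient of the log-density of $X$. Integration by parts gives

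$$\beta_0^*:=\mathbb E[m'(X^\top\beta_0)]\,\beta_0=\mathbb E[Y S(X)]. \tag{1.2}$$

This identity underlies the average derivative estimator (ADE) of Härdle and Stoker (1989). If $S$ is known, thresholding the sample version of (1.2) attains the oracle rate $\sqrt{s\log p/n}$ (Yang et al., 2017). The oracle needs each coordinate of $S$ to be well behaved, but it needs no restricted eigenvalue condition.

Liu and Tao make this estimator feasible by assuming a Gaussian copula with a sparse precision matrix $\Omega$ whose eigenvalues are bounded. With $d$ non-zero entries per column, their bound contains an additional term of order at least $d\sqrt{s\log p/n}$. They interpret such terms as the cost of estimating the score. We ask how much of this cost is unavoidable.

Under a Gaussian copula with regular margins, the oracle requires only that the diagonal entries $\Omega_{jj}$ be bounded. These entries are the latent variance inflation factors. We keep that requirement and let both $d$ and $\kappa\ge\lambda_{\max}(\Omega)$ grow. The answer is governed by

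$$\Delta:=\min\{d,\ s,\ \sqrt{s\kappa}\}. \tag{1.3}$$

We make three contributions, under the smoothness and growth conditions of Section 3. First, we prove that every estimator pays an additional $\Delta\sqrt s\log p/n$, up to a factor $\sqrt{\log p}$ when $\kappa<d<s$. For example, if $s=d=\kappa=n^{2/3}$ and $p=n^2$, the oracle converges at rate $n^{-1/6}\sqrt{\log n}$, yet no feasible estimator is uniformly consistent. Second, we match this bound with unknown margins, up to constants for $d\ge s$ and up to logarithms otherwise. Ignoring logarithms, the oracle property therefore extends to $\Delta\approx\sqrt n$ and no further. Third, we show that the additional term vanishes for all $d$ and $\kappa$ when every margin is uniformly non-normal.

**Related Literature.** Robins and Ritov (1997) showed that knowing an ancillary design can be essential for estimating a functional. For one coefficient in sparse linear regression, an unknown design costs a term of order sparsity times $\log p/n$ (Cai and Guo, 2017; Javanmard and Montanari, 2018; Bradic et al., 2022). Xie and Huang (2026) treat general linear functionals. These are the closest lower bounds. They assume bounded eigenvalues, and for unit loadings their design term is at most $s\log p/n$, which is below the oracle error for the whole vector.

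We borrow their device of hiding weak confounders among many covariates. With a single block, our construction is a rescaled version of theirs. The general case requires many nearly collinear blocks to share confounders through a random graph while $\Omega$ stays exactly sparse, and this needs a different second-moment argument.

For the whole vector, the standard bounds in linear regression scale with the inverse restricted eigenvalue (Raskutti et al., 2011; Verzelen, 2012); see Pathak and Ma (2024) for fixed designs. In our notation that scaling is $\sqrt{(\kappa\wedge s)s\log p/n}$, which calls for up to $s^2\log p$ observations. We are not aware of an earlier polynomial separation between known and unknown designs for Euclidean estimation in a correctly specified sparse model.

Our upper bounds adapt balancing weights (Javanmard and Montanari, 2014; Hirshberg and Wager, 2021) and the two-sample bias correction of Wang and Shah (2020). Our third result is an analogue, at the level of rates, of the finding of Klaassen and Wellner (1997) that normal margins are least favourable for the copula parameter. Guo and Zhang (2019) show that marginal transformations cannot worsen the conditioning of a Gaussian correlation matrix. We use a Hadamard-product argument in the spirit of Styan (1973) to show that they can repair it.

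**Notation.** Write $L=\log p$ and $\lambda=\sqrt{L/n}$. Vector norms are $|\cdot|_q$. The norm $\|\Omega\|_1$ is the largest absolute column sum, and $\circ$ is the entrywise product. The sample mean is $\mathbb P_n$, and $\|h\|^2=\mathbb E h(X)^2$, $\|h\|_n^2=\mathbb P_nh^2$. Constants $c,C$, including those implied by $\lesssim$ and $O(\cdot)$, depend only on two fixed numbers $K\ge4$ and $\eta\in(0,1/2)$. "With high probability" means with probability $1-O(1/p)$, uniformly over the model.

**Organization.** Section 2 describes the least favourable design and two estimators. Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 A Least Favourable Design and Two Estimators

Write $X_j=T_j(Z_j)$, where $Z\sim\mathbb N(0,\Sigma)$, $\Sigma$ is a correlation matrix, and $\Omega=\Sigma^{-1}$. Let $\mathcal T$ be the class of $C^2$ maps satisfying

$$1/K\le T'\le K,\qquad |T''|\le K,\qquad \mathbb E\,T(Z_1)=0.$$

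Put $\psi_j=1/T_j'$, $A_j=\mathbb E\psi_j(Z_j)$ and $A=\mathrm{diag}(A_j)$. The score is

$$S_j(X)=\psi_j(Z_j)(\Omega Z)_j-\psi_j'(Z_j). \tag{2.1}$$

### 2.1 The Least Favourable Design

Take positive integers $B$, $Q$ and $k\le a$, and set

$$D=kB,\qquad b=ka,\qquad N=aD=bB.$$

Take $\theta\in[1,B]$, a sign $\sigma=\pm1$, and $\tau,\delta>0$ with $N\tau^2\le1/32$ and $N\delta^2\le1/32$.

**Step L1. A Hidden Graph.** Split $\{1,\dots,b\}$ into $k$ groups of size $a$. A *pattern* is a vector in $\{0,1\}^b$ with exactly one 1 in each group. Under $P_0$, the patterns $x_1,\dots,x_N$ are independent and uniform. The *degrees* are the coordinates of $\sum_lx_l$, and their average is $D$. Let $\mathcal E_c$ be the event that all degrees are at most $cD$.

Draw the patterns from $P_0(\cdot\mid\mathcal E_4)$, and put $\Gamma=\tau(x_1,\dots,x_N)$ and $G=\Gamma\Gamma^\top$. Multiplying the largest row and column sums of $\Gamma$ gives

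$$\lambda_{\max}(G)\le4kD\tau^2\le1/8,\qquad\text{hence}\qquad I\preceq(I-G)^{-1}\preceq I+2G. \tag{2.2}$$

Draw also independent uniform locations $J_1,\dots,J_N\in\{1,\dots,Q\}$. The patterns and locations are shared by all observations.

**Step L2. Confounding.** For each observation, draw $V\sim\mathbb N(0,(I-G)^{-1})$ and independent standard normals $\xi_0,\dots,\xi_N$. Let $W\in\mathbb R^{N\times Q}$ have entries $W_{l,J_l}=\tau x_l^\top V+\xi_l$, and independent standard normal entries elsewhere. Set

$$R=\sigma\delta\sum_{l=1}^N\xi_l+\sqrt{1-N\delta^2}\;\xi_0 .$$

**Step L3. Collinear Blocks.** Let $u=B^{-1/2}(1,\dots,1)^\top\in\mathbb R^B$. With independent standard normal $X_1\in\mathbb R$ and $\zeta_1,\dots,\zeta_b\in\mathbb R^B$, define

$$X^{(i)}=\theta^{-1/2}V_i\,u+(I-uu^\top)\zeta_i,\qquad Y=\mathbb I\{X_1+R>0\}.$$

The covariate vector consists of $X_1$, the blocks $X^{(1)},\dots,X^{(b)}$ and $W$, padded to length $p$ with independent standard normals.

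The law of $(V,R)$ does not depend on $\sigma$, so the sign is visible only through the hidden entries of $W$. It nevertheless determines the regression coefficients on the blocks. Step L3 magnifies those coefficients by $\sqrt\theta$ while keeping the variance inflation factors bounded.

### 2.2 Estimation by Balancing Weights

Let $\mathcal F$ consist of the pairs $(m_g,\beta_g)$ in which $\beta_g$ is an $s$-sparse unit vector and $m_g\in C^2$ satisfies $|m_g|,|m_g'|,|m_g''|\le K$. Write

$$g(x)=m_g(x^\top\beta_g),\qquad \mu(g)=\mathbb E\,m_g'(X^\top\beta_g),\qquad \hat\mu(g)=\mathbb P_n\,m_g'(X^\top\beta_g).$$

Form $\mathcal F_n\subset\mathcal F$ from a $1/n$-net of the indices and an $n^{-1/2}$-net of the links in the supremum norm on $[-L,L]$. A $C^2$ ball on a unit interval has $\epsilon$-entropy $O(\epsilon^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $n\le p$, we can therefore arrange that

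$$\log|\mathcal F_n|\lesssim nr^2,\qquad r^2:=(s+n^{1/4})L/n .$$

Put $\rho=\sqrt{sL/n}+\sqrt{\kappa\wedge s}\,sL/n$. Below, $C_1,\dots,C_4$ are sufficiently large constants. If a step is infeasible, the estimator returns a fixed unit vector.

**Step E1. Localization.** Let $\bar g$ be the least squares fit over $\mathcal F_n$, and set

$$\mathcal C=\{g\in\mathcal F_n:\ \|g-\bar g\|_n\le C_1r,\ \ \hat\mu(g)\ge1/(2K)\}.$$

**Step E2. Weights.** Using the covariates only, choose $w_1,\dots,w_n\in\mathbb R^p$ such that $\max_jn^{-1}\sum_iw_{ij}^2\le C_2$ and

$$|\beta_f-\beta_g|_2\le C_2\big\{\sqrt s\,|\mathbb P_n[w(f-g)]|_\infty+\rho\big\} \tag{2.3}$$

for all $f,g\in\mathcal F_n$ with $\|f-g\|_n\le2C_1r$ and $\hat\mu(f)\wedge\hat\mu(g)\ge1/(2K)$.

**Step E3. Selection.** Let $\hat g$ minimize $|\mathbb P_n[w(Y-g)]|_\infty$ over $\mathcal C$, and set $\hat\beta_n=\beta_{\hat g}$.

### 2.3 A Rank-Based One-Step Update

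The second estimator exploits the sparsity of $\Omega$. Take three disjoint subsamples of size $n_1$, the largest power of two not exceeding $n/3$.

**Step U1. Pilot and Margins.** On subsample 1, compute $\bar g$ and $\hat\mu(\bar g)$. Choose $\hat T_j\in\mathcal T$ to minimize, within $\lambda$, the quadratic Wasserstein distance $\mathcal W_2$ between the law of $\hat T_j(Z_j)$ and the empirical law of $X_j$. Set $\hat A_j=\int(1/\hat T_j')\,d\Phi$.

**Step U2. Nodewise Residuals.** Pool subsamples 2 and 3. Lemma 5 supplies a fixed vector of scores $\hat z\in\mathbb R^{2n_1}$. For each covariate $l$, permute $\hat z$ and the orthonormal Haar basis of $\mathbb R^{2n_1}$ according to the ranks of that covariate. Call the permuted scores $\hat Z_l$.

Let $\mathcal D_j$ contain all these permuted vectors for $l\ne j$, and put $d_1=\lceil C_3dL^3\rceil$. Let $\hat\xi_j$ be the residual from the best least squares fit of $\hat Z_j$ by at most $2d_1$ elements of $\mathcal D_j$.

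**Step U3. Bias Correction.** Call $q\in\mathbb R^{2n_1}$ *$j$-balanced* if, for every $E\subset\mathcal D_j$, its projection on the span of $E$ has norm at most $C_4\sqrt{|E|L}$.

Choose a $j$-balanced $q_j$ that equals $Y_i-\bar g(X_i)$ on subsample 2 and takes values in $[-2K,2K]$ on subsample 3. The choice may use only $\mathcal D_j$ and these residuals on subsample 2. Set $\hat\gamma_j=2\langle q_j,\hat\xi_j\rangle/|\hat\xi_j|_2^2$.

**Step U4. Update.** Keep the $s$ coordinates of $\hat\mu(\bar g)\beta_{\bar g}+\hat A\hat\gamma$ that are largest in absolute value, and normalize the result to obtain $\tilde\beta_n$.

## 3 Theoretical Results

### 3.1 Minimax Lower Bound

**Assumption 1.** Model (1.1) holds with $g_0:=(m,\beta_0)\in\mathcal F$ and $\mu(g_0)\ge1/K$. The errors satisfy $\mathbb E[e^{t\varepsilon}\mid X]\le e^{K^2t^2/2}$ for all $t$.

**Assumption 2.** Each $T_j$ belongs to $\mathcal T$.

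**Assumption 3.** We have $\lambda_{\max}(\Sigma)\le K$ and $\max_j\Omega_{jj}\le K$. Each column of $\Omega$ has at most $d$ non-zero entries, and $\lambda_{\max}(\Omega)\le\kappa$.

**Assumption 4.** We have $n\le p\le\exp(n^{1/4})$, $2\le s\le\min\{p^\eta,n/L\}$ and $d,\kappa\ge1$. The sample size exceeds a constant depending on $(K,\eta)$.

Let $\mathcal P(s,d,\kappa)$ be the set of laws satisfying Assumptions 1 to 3. The condition $\mu(g_0)>0$ fixes the sign of $\beta_0$.

**Remark 3.1.** By (2.1), each $S_j$ is sub-Gaussian with a constant depending only on $K$. Bernstein's inequality gives $|\mathbb P_n[YS]-\beta_0^*|_\infty\lesssim\lambda$ with high probability. With a known covariate law, the thresholded ADE therefore has error $O(\sqrt{sL/n})$ on all of $\mathcal P(s,d,\kappa)$, whatever $d$ and $\kappa$ are.

**Theorem 1 (Lower Bound).** Let Assumption 4 hold. Put $L_*=\sqrt L$ if $\kappa<d<s$, and $L_*=L$ otherwise. Then

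$$\inf_{\hat\beta}\ \sup_{P\in\mathcal P(s,d,\kappa)}P\left(|\hat\beta-\beta_0|_2\ge c\min\Big\{1,\ \sqrt{\frac{sL}{n}}+\frac{\Delta\sqrt s\,L_*}{n}\Big\}\right)\ge\frac13 .$$

The bound remains valid if the supremum is restricted to probit models with jointly normal covariates and $\|\Omega\|_1\le\kappa$.

### 3.2 Matching Upper Bounds

**Theorem 2 (Non-asymptotic Upper Bounds).** Under Assumptions 1 to 4, the following hold with high probability.

(i) $\displaystyle|\hat\beta_n-\beta_0|_2\lesssim\sqrt{sL/n}+\sqrt{\kappa\wedge s}\;sL/n$.

(ii) If $s\ge n^{1/4}$, then $\displaystyle|\tilde\beta_n-\beta_0|_2\lesssim\sqrt{sL/n}+d\sqrt s\,L^4/n$.

For $s<n^{1/4}$, part (i) already gives the oracle rate. Taking the better of the two estimators yields the following.

**Corollary 1 (Minimax Rate).** Under Assumption 4, the minimax rate over $\mathcal P(s,d,\kappa)$ is

$$\min\Big\{1,\ \sqrt{sL/n}+\Delta\sqrt s\,L/n\Big\},$$

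up to a factor between $L^{-1/2}$ and $L^3$ in the last term. For $d\ge s$ it is exact up to constants. For $d\wedge\kappa\ge s$, uniformly consistent estimation is possible if and only if $s^{3/2}\log p/n\to0$.

**Remark 3.2.** Since $\lambda_{\max}(\Omega)\le\|\Omega\|_1$, the corollary is unchanged if $\Omega$ must also lie in the exactly sparse class of Liu and Tao with $c_\Omega=d$ and $M_\Omega=\kappa$.

Their bounded-eigenvalue condition corresponds to $\kappa=O(1)$, where the last term is dominated by the oracle term. Without sparsity of $\Omega$, that condition can be relaxed to $\kappa\wedge s\lesssim n/(s\log p)$. Whenever the oracle rate tends to zero, it cannot be relaxed further. Our margins are restricted on the whole line and theirs only on trimming sets, so the two models are not nested.

### 3.3 Non-Normal Margins

The $j$-th margin is normal exactly when $T_j'$ is constant. The variance of $T_j'(Z_j)$ therefore measures its distance from normality.

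**Theorem 3 (Oracle Rate under Non-Normal Margins).** Let Assumptions 1 to 4 hold, and suppose that $\mathrm{Var}\,T_j'(Z_j)\ge\nu^2>0$ for every $j$. Then, with high probability,

$$|\hat\beta_n-\beta_0|_2\le C_\nu\sqrt{sL/n},$$

where $C_\nu$ depends only on $(K,\eta,\nu)$, and not on $d$ or $\kappa$.

## 4 Conclusion

A Gaussian copula does not by itself let a feasible estimator imitate the known-score ADE. In the class studied here, and up to logarithms, imitation is possible when one of $d$, $s$ and $\sqrt{s\kappa}$ is below $\sqrt n$. Beyond that point every estimator loses a factor of about $\Delta/\sqrt n$, until consistency fails. Normal margins incur this loss, and uniformly non-normal margins do not. We have not determined the exact logarithmic factor for $d<s$, or whether the rates can be attained in polynomial time.

## References

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society*, 261(1259).

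Bradic, J., Fan, J., and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics*, 50:615–639.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 45:615–646.

Guo, Z. and Zhang, C.-H. (2019). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. arXiv:1904.12897.

Härdle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*, 84:986–995.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49:3206–3227.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909.

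Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Annals of Statistics*, 46:2593–2622.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. *Bernoulli*, 3:55–77.

Liu, R. and Tao, J. Estimation and inference of semiparametric single-index models with high-dimensional covariates. Manuscript.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd edition. Springer.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

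Styan, G. P. H. (1973). Hadamard products and multivariate statistical analysis. *Linear Algebra and its Applications*, 6:217–240.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6:38–90.

Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Yang, Z., Balasubramanian, K., and Liu, H. (2017). High-dimensional non-Gaussian single index models via thresholded score function estimation. *International Conference on Machine Learning*, 3851–3860.

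## Appendix A: Proofs of Main Results

The lemmas used here are proved in Appendices B and C. For the upper bounds we assume that $r$ is below a small constant. Otherwise $sL/n\gtrsim1$, and the bounds are trivial because the loss is at most 2.

**Proof of Theorem 1.** It suffices to obtain each of the two terms separately.

*The oracle term.* Take $X\sim\mathbb N(0,I)$ and $Y=\mathbb I\{X^\top\beta+\xi_0>0\}$. The Varshamov–Gilbert bound gives a $1/2$-separated set of $(s-1)$-sparse unit vectors $v\in\mathbb R^{p-1}$ with log-cardinality at least $csL$. Put $\beta=(\sqrt{1-h^2},hv)$. By data processing, the pairwise Kullback–Leibler divergences are at most $2nh^2$. Fano's inequality with $h=c\sqrt{sL/n}$ gives the first term.

This also proves the theorem when $\Delta<5\sqrt{n/L}$. Assume from now on that $\Delta\ge5\sqrt{n/L}$. Then $\kappa\ge\Delta^2/s\ge25$.

*Parameters.* In the design of Section 2.1, choose:

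- if $d\ge s$ or $\kappa\ge d$: $\ k=1$, $\ B=\lfloor(d\wedge s)/5\rfloor$, $\ \theta=B\wedge(\kappa/4)$;
- if $\kappa<d<s$: $\ B=\theta=\lfloor\kappa/12\rfloor$, $\ k=\lfloor\Delta/(12B)\rfloor$.

In both cases let $a=\lfloor s/(3D)\rfloor$ and $Q=\lfloor(p-1-N)/N\rfloor\ge p/(2N)$. In the second case $k\ge1$ because $\Delta\ge\kappa$, and $k\le a$ because $kD=D^2/B\le s\kappa/(144B)\le s/6$. In both cases,

$$s/6\le N\le s/3,\qquad 5D\le d,\qquad 4\theta\le\kappa,\qquad D\ge D\sqrt{\theta/B}\gtrsim\Delta .$$

Let $n\tau^2=c_0(1+L/k)$, with $c_0\le1/32$ from Lemma 1. Take the largest $\delta\le\sqrt{c_0L/n}$ for which $\rho_0:=\delta\tau D\sqrt{\theta b}$ is at most 1. Then $N\tau^2\le1/32$ and $N\delta^2\le1/32$. Since $b=N/B$,

$$\rho_0\gtrsim\min\{1,\ \Delta\sqrt s\,L_*/n\}.$$

*The covariate law.* Write $W_J=(W_{l,J_l})_{l\le N}$. The density of $(V,W)$ is proportional to

$$\exp\{-(|V|_2^2+|W|_2^2-2V^\top\Gamma W_J)/2\},$$

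and $V_i=\sqrt\theta\,u^\top X^{(i)}$. Hence the inverse covariance of $X$ has blocks $I+(\theta-1)uu^\top$, has entries $-\sqrt{\theta/B}\,\Gamma_{il}$ between block $i$ and $W_{l,J_l}$, and otherwise agrees with the identity.

This matrix dominates $I/2$ and has diagonal at most 2. Each column has at most $B+4D\le d$ non-zero entries, and absolute sum at most $\theta+4\tau\sqrt{kD\theta}\le2\theta$. All variances therefore lie in $[1/2,2]$. After standardization,

$$\lambda_{\max}(\Sigma)\le4,\qquad \Omega_{jj}\le4,\qquad \|\Omega\|_1\le4\theta\le\kappa .$$

Thus Assumptions 2 and 3 hold.

*The regression.* Substituting $\xi_l=W_{l,J_l}-\tau x_l^\top V$ gives $X_1+R=X^\top\beta^\dagger+\sqrt{1-N\delta^2}\,\xi_0$. The vector $\beta^\dagger$ equals 1 on $X_1$, equals $\sigma\delta$ on $W_J$, and equals $-\sigma\delta\tau\sqrt\theta\,\mathrm{deg}_i\,u$ on block $i$. It has at most $1+2N\le s$ non-zero entries. Since $\sum_i\mathrm{deg}_i^2\le4bD^2$,

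$$1\le|\beta^\dagger|_2^2\le1+1/32+4\rho_0^2<6 .$$

This is a probit model with $\beta_0=\beta^\dagger/|\beta^\dagger|_2$ and $m(t)=\Phi(|\beta^\dagger|_2t/\sqrt{1-N\delta^2})$. The link and its first two derivatives are bounded by 4, and $\mu(g_0)=|\beta^\dagger|_2/\sqrt{4\pi}>1/4$. Thus Assumption 1 holds.

*Testing.* Let $e$ be the unit vector with equal positive entries on the $N$ block coordinates. Since $\sum_i\mathrm{deg}_i=bD$, we have $e^\top\beta^\dagger=-\sigma\rho_0$. An estimate within distance $\rho_0/3$ of $\beta_0$ therefore determines $\sigma$. Step L3 does not involve $\sigma$, the patterns or the locations. By Lemma 1, every test of $\sigma$ has average error at least $1/2-o(1)$. ∎

**Proof of Theorem 2.** (i) By Lemmas 3 and 4, with high probability the weights exist and $\mathcal C$ contains the approximant $g^\circ$ of Lemma 3. The weights depend only on the covariates, so $|\mathbb P_n[w\varepsilon]|_\infty\lesssim\lambda$ with high probability. As $\|g_0-g^\circ\|_n\lesssim n^{-1/2}$, the definition of $\hat g$ gives

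$$|\mathbb P_n[w(\hat g-g^\circ)]|_\infty\le2|\mathbb P_n[w(Y-g^\circ)]|_\infty\lesssim\lambda .$$

Now apply (2.3) to the pair $(\hat g,g^\circ)$, and use $|\beta_{g^\circ}-\beta_0|_2\le1/n$.

(ii) Here $r\asymp\sqrt s\lambda$, and we may assume that $dL^4/n$ is below a small constant. Condition on subsample 1, and put $h=g_0-\bar g$ and $\gamma=\Omega\,\mathbb E[Zh]$. Lemma 3, applied to that subsample, gives $\|h\|\lesssim r$. Since $\lambda_{\max}(\Omega)\le Kd$, we get $|\gamma|_2\lesssim\sqrt d\,r$. We have the decomposition

$$\hat\mu(\bar g)\beta_{\bar g}+\hat A\hat\gamma-\beta_0^*=\{\hat\mu(\bar g)-\mu(\bar g)\}\beta_{\bar g}+\{A\gamma-\mathbb E\nabla h\}+(\hat A-A)\gamma+\hat A(\hat\gamma-\gamma).$$

By Lemmas 2, 3 and 6, the first three terms have Euclidean norm $O(r+\sqrt{d\lambda}\,r)=O(r+d\lambda r)$. By Lemma 6, the last has maximum norm $O(\lambda+dL^4/n)$. On any $2s$ coordinates, the total error is thus $O(\sqrt s\lambda+d\sqrt sL^4/n)$.

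Restrict attention to the union of the true and selected supports. There the thresholded vector is a best $s$-sparse approximation of the unthresholded one, so thresholding at most doubles the error. Normalization multiplies it by at most $2/|\beta_0^*|_2\le2K$. ∎

**Proof of Theorem 3.** For $s<n^{1/4}$, use Theorem 2(i). Otherwise $r\asymp\sqrt{sL/n}$. Since $\hat g,g^\circ\in\mathcal C$, Lemma 3 gives $\|\hat g-g_0\|\lesssim r$ and $\mu(\hat g)>0$. Lemma 7 completes the proof. ∎

## Appendix B: Technical Proofs for Section 3.1

Let $\mathbf V\in\mathbb R^{n\times b}$, $\mathbf R\in\mathbb R^n$ and $\mathbf W$ collect $n$ observations from Step L2. Let $\mathbb P_\sigma$ be their law, averaged over Step L1.

**Lemma 1 (Indistinguishability).** Suppose that Assumption 4 holds and that

$$N\le s/3,\quad D\gtrsim\sqrt{n/L},\quad Q\ge p/(2N),\quad t:=n\tau^2=c_0(1+L/k),\quad n\delta^2\le c_0L .$$

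If $c_0>0$ is small enough, depending only on $\eta$, then the total variation distance between $\mathbb P_{+1}$ and $\mathbb P_{-1}$ tends to zero.

*Proof.* We use repeatedly that $k^2\le N$, $N\tau^2\le1/32$ and $t\le2c_0L$. Constants $C$ in this proof are absolute. Chernoff's bound gives $P_0(\mathcal E_2^c)\le be^{-D/3}\to0$.

The law of $(\mathbf V,\mathbf R)$ does not depend on $\sigma$. Let $\mathbb Q$ keep this law and make $\mathbf W$ independent standard normal. We show that each $\mathbb P_\sigma$ is close to $\mathbb Q$.

Given $(\mathbf V,\mathbf R)$, the locations are still uniform and independent of the patterns. The patterns, however, follow a posterior $\pi$, because the covariance of $V$ depends on them. Step 1 controls this posterior.

*Step 1: the posterior is dominated by a product measure.* For a pattern $x$, put

$$\varphi(x)=\tfrac12(\tau^2|\mathbf Vx|_2^2-tk),\qquad\bar\varphi=E_0\varphi(x_1).$$

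We claim that, for all $\mathcal I\subset\{1,\dots,N\}$ and all functions $F\ge0$,

$$E_\pi[\mathbb I_{\mathcal E_2}F(x_{\mathcal I})]\le(2e^{t-\bar\varphi})^{|\mathcal I|}\,E_0\Big[F(x_{\mathcal I})\prod_{l\in\mathcal I}e^{\varphi(x_l)}\Big]. \tag{B.1}$$

The claim is trivial for empty $\mathcal I$. Otherwise, fix patterns $x_{\mathcal I^c}$ whose degrees are at most $2D$, and let $G_{\mathcal I}=\tau^2\sum_{l\in\mathcal I}x_lx_l^\top$. The conditional posterior of $x_{\mathcal I}$ has $P_0$-density proportional to $\mathbb I_{\mathcal E_4}e^H$, where

$$H=\frac{\tau^2}2\sum_{l\in\mathcal I}|\mathbf Vx_l|_2^2+\frac n2\big\{\log\det(I-G)-\log\det(I-G_{\mathcal I^c})\big\}.$$

The term in braces equals $-\int_0^1\mathrm{tr}[(I-G_{\mathcal I^c}-vG_{\mathcal I})^{-1}G_{\mathcal I}]\,dv$. By (2.2) and $n\,\mathrm{tr}\,G_{\mathcal I}=|\mathcal I|tk$, on $\mathcal E_4$ we have

$$\sum_{l\in\mathcal I}\varphi(x_l)-n\,\mathrm{tr}(GG_{\mathcal I})\ \le\ H\ \le\ \sum_{l\in\mathcal I}\varphi(x_l).$$

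It remains to bound the normalizing constant from below. Let $\mathcal E'$ be the event that the degrees of $x_{\mathcal I}$ alone are at most $2D$. Then $\mathcal E'$ implies $\mathcal E_4$, and $P_0(\mathcal E')\ge1/2$. The event is invariant under permutations within groups, so each $x_l$, $l\in\mathcal I$, remains uniform given $\mathcal E'$.

For $l\in\mathcal I$ and $l'\ne l$, the overlap $x_l^\top x_{l'}$ is $\mathrm{Bin}(k,1/a)$ under $P_0$, with second moment at most 2. Hence

$$nE_0[\mathrm{tr}(GG_{\mathcal I})\mid\mathcal E']\le2n\tau^4|\mathcal I|(k^2+2N)\le t|\mathcal I| .$$

By Jensen's inequality, the normalizing constant is at least $\frac12e^{|\mathcal I|(\bar\varphi-t)}$. This proves (B.1).

*Step 2: a conditional second moment.* Given the patterns, the locations and $(V,R)$,

$$W_J\sim\mathbb N(\Gamma^\top V+\sigma\delta R\mathbf 1,\ I-\delta^2\mathbf 1\mathbf 1^\top).$$

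Let $\Lambda_{x,J}$ be the resulting likelihood ratio of $\mathbf W$ with respect to $\mathbb Q$. If $f_1,f_2$ are the densities of $\mathbb N(\mu_1,1-v)$ and $\mathbb N(\mu_2,1-v)$, with $0\le v\le1/2$, then

$$\int\frac{f_1f_2}{\phi}=\frac1{\sqrt{1-v^2}}\exp\Big\{\frac{2\mu_1\mu_2-v(\mu_1^2+\mu_2^2)}{2(1-v^2)}\Big\}\le e^{v+\mu_1\mu_2}.$$

For two configurations, put $\mathcal I=\{l:J_l=J_l'\}$ and integrate out the entries they do not share. On the shared entries, apply the last display with $v=|\mathcal I|\delta^2$ in the direction $\mathbf 1$, and with $v=0$ in the orthogonal directions. Writing $\mathbf m(x)=\tau\mathbf Vx+\sigma\delta\mathbf R$, we obtain

$$\mathbb E_{\mathbb Q}[\Lambda_{x,J}\Lambda_{x',J'}\mid\mathbf V,\mathbf R]\le\prod_{l\in\mathcal I}\exp\{n\delta^2+\langle\mathbf m(x_l),\mathbf m(x_l')\rangle\}.$$

Let $\Lambda$ be the average of $\mathbb I_{\mathcal E_2}\Lambda_{x,J}$ over $\pi$ and the locations. A given set $\mathcal I$ occurs with probability at most $Q^{-|\mathcal I|}$. Applying (B.1) to both configurations and summing over $\mathcal I$ gives

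$$\mathbb E_{\mathbb Q}[\Lambda^2\mid\mathbf V,\mathbf R]\le\big(1+4e^{2t+n\delta^2-2\bar\varphi}\,\Xi/Q\big)^N. \tag{B.2}$$

Here, for two independent uniform patterns $x,x'$ and $y=x+x'$,

$$\Xi=E_0\exp\Big\{\frac{\tau^2}2|\mathbf Vy|_2^2+\sigma\delta\tau\,\mathbf R^\top\mathbf Vy+\delta^2|\mathbf R|_2^2-tk\Big\}.$$

*Step 3: the sizes of $\Xi$ and $\bar\varphi$.* Fix $y$ and the matrix $G$ that generated the data. Put $v=\tau^2y^\top(I-G)^{-1}y\le8\tau^2k$. Integrating the exponential in $\Xi$ over $(\mathbf V,\mathbf R)$ gives

$$e^{-tk}(1-v-2\delta^2+\delta^2v)^{-n/2}\le\exp\{t\,x^\top x'+t\,y^\top Gy+2t+2n\delta^2\}.$$

This uses (2.2), the identity $|y|_2^2=2k+2x^\top x'$, and $-\log(1-z)\le z+z^2$ for $0\le z\le1/2$.

Next we average over $G$. Dropping the conditioning on $\mathcal E_4$ costs at most a factor 2. Under $P_0$, we have $y^\top Gy=\tau^2\sum_lO_l^2$ with independent $O_l=y^\top x_l\le2k$. These variables satisfy $E_0e^{2O_l}\le(1+2e^4/a)^k\le C$. Moreover, $2kt\tau^2\le4c_0^2(k+L^2)/n\le1$. Therefore

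$$E_0e^{t\tau^2O_l^2}\le1+t\tau^2E_0[O_l^2e^{O_l}]\le1+Ct\tau^2,\qquad\text{so}\qquad \mathbb E\,e^{t\,y^\top Gy}\le2e^{Ct}.$$

Finally, $E_0e^{t\,x^\top x'}=(1+(e^t-1)/a)^k$. For $k\le L$ this is at most $e^{tk}\le e^{2c_0L}$. For $k>L$ we have $t\le1$, and it is at most $e^{2t}$. Altogether, $\mathbb E\,\Xi\le2p^{Cc_0}$. By Jensen's inequality we also have

$$\mathbb E\,e^{-\bar\varphi}\le e^{tk/2}(1+\tau^2k)^{-n/2}\le e^{n\tau^4k^2/4}\le e^t .$$

*Step 4: conclusion.* By Markov's inequality, outside an event of probability $O(p^{-c_0})$ the right side of (B.2) is at most

$$\exp(4Np^{Cc_0}/Q)\le\exp(4p^{Cc_0+2\eta-1}).$$

For small $c_0$ this is $1+o(1)$. Also $\mathbb E_{\mathbb Q}[\Lambda\mid\mathbf V,\mathbf R]=\pi(\mathcal E_2)$, and $\mathbb E\,\pi(\mathcal E_2^c)=P_0(\mathcal E_2^c\mid\mathcal E_4)\to0$. Hence $\mathbb E_{\mathbb Q}[(\Lambda-1)^2\mid\mathbf V,\mathbf R]\to0$ in probability.

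Since $0\le\Lambda\le d\mathbb P_\sigma/d\mathbb Q$, the total variation distance between $\mathbb P_\sigma$ and $\mathbb Q$ is at most $\mathbb E_{\mathbb Q}(1-\Lambda)_+\to0$. ∎

## Appendix C: Technical Proofs for Sections 3.2 and 3.3

Assumptions 1 to 4 are in force. Write $Z=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. For a bounded $C^1$ vector field $U(\zeta)$ with bounded derivative, put $\mathrm{div}^*U=\zeta^\top U-\mathrm{tr}\nabla U$. For bounded $H$ with bounded gradient, Gaussian integration by parts gives (Nualart, 2006, Section 1.3)

$$\mathbb E[H\,\mathrm{div}^*U]=\mathbb E[U^\top\nabla H],\qquad \mathbb E(\mathrm{div}^*U)^2=\mathbb E|U|_2^2+\mathbb E\,\mathrm{tr}[(\nabla U)^2]. \tag{C.1}$$

We also need one inequality. Let $f=(f_j(Z_j))_{j\le p}$ have centered $C$-Lipschitz components. The Gaussian Poincaré inequality gives $\mathrm{Cov}(f)\preceq C'I$. By the Schur product theorem,

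$$\mathbb E|\Omega^{1/2}(v\circ f)|_2^2=v^\top(\Omega\circ\mathrm{Cov}f)\,v\le C'\max_j\Omega_{jj}\,|v|_2^2\lesssim|v|_2^2 . \tag{C.2}$$

**Lemma 2 (A Linear Surrogate for the Score).** For bounded $h$ with bounded gradient,

$$|\mathbb E\nabla h(X)-A\Omega\,\mathbb E[Zh(X)]|_2\lesssim\|h\| .$$

*Proof.* For a unit vector $v$, take $f_j=\psi_j-A_j$ and $U=\Omega^{1/2}(v\circ f)$. Then $\mathrm{div}^*U=v^\top(S-A\Omega Z)$, and $\mathrm{tr}[(\nabla U)^2]=\sum_jv_j^2\psi_j'^2\lesssim1$. By (C.1) and (C.2), $\mathbb E(\mathrm{div}^*U)^2\lesssim1$. Since $\mathbb E\nabla h=\mathbb E[Sh]$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 3 (Localization).** There is $g^\circ\in\mathcal F_n$ with $|\beta_{g^\circ}-\beta_0|_2\le1/n$ and $\|g^\circ-g_0\|\lesssim n^{-1/2}$. With high probability, $\|g^\circ-g_0\|_n\lesssim n^{-1/2}$, $g^\circ\in\mathcal C$, and all $f,g\in\mathcal F_n$ satisfy

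$$\|f-g\|\le2\|f-g\|_n+Cr,\qquad|\hat\mu(g)-\mu(g)|\lesssim r .$$

*Proof.* Take the nearest link and index in the nets. For a unit vector $v$, the variable $X^\top v$ is a centered Lipschitz function of $\zeta$, so $P(|X^\top v|>L)\le2e^{-cL^2}$. Outside an event of probability $4e^{-cL^2}$, we therefore have $|g^\circ-g_0|\le n^{-1/2}+KL/n$. This gives both approximation bounds. The two links have bounded second derivatives, so their first derivatives differ by $O(n^{-1/4})$ on $[-L,L]$. Thus $\mu(g^\circ)\ge3/(4K)$.

The displayed inequalities follow from the Bernstein and Hoeffding inequalities and a union bound over $\mathcal F_n$. In the same way, $|\mathbb P_n[\varepsilon(g-g^\circ)]|\lesssim r\|g-g^\circ\|_n$ for all $g\in\mathcal F_n$. The least squares inequality $\|\bar g-g^\circ\|_n^2\le2\mathbb P_n[(Y-g^\circ)(\bar g-g^\circ)]$ then gives $\|\bar g-g^\circ\|_n\lesssim r$. Hence $g^\circ\in\mathcal C$. ∎

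**Lemma 4 (Existence of Weights).** Step E2 is feasible with high probability.

*Proof.* Take $w=S(X)$ if $s<n^{1/4}$, and $w=A\Omega Z$ otherwise. The coordinates of $w$ are uniformly sub-Gaussian, so the constraint on their empirical second moments holds with high probability.

By Lemma 3, it suffices to treat the pairs for which $h=f-g$ satisfies $\|h\|\lesssim r$ and $\mu(f)\wedge\mu(g)\ge1/(4K)$. For such a pair,

$$|\mathbb E\nabla h|_2^2=\{\mu(f)-\mu(g)\}^2+\mu(f)\mu(g)|\beta_f-\beta_g|_2^2 .$$

Hence $|\beta_f-\beta_g|_2\le4K\,v^\top\mathbb E\nabla h$ for a non-random $2s$-sparse unit vector $v$. We have $v^\top\mathbb P_n[wh]\le\sqrt{2s}\,|\mathbb P_n[wh]|_\infty$. The bias $|\mathbb E\nabla h-\mathbb E[wh]|_2$ is zero in the first case. In the second it is $O(r)=O(\rho)$ by Lemma 2. It remains to show that $|(\mathbb P_n-\mathbb E)[v^\top w\,h]|\lesssim\rho$ for all these pairs.

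Suppose that $s<n^{1/4}$. For $q\ge2$, boundedness of $h$ and Cauchy–Schwarz give $\mathbb E|S_jh|^q\le C^qq!\,r$. By Bernstein's inequality and a union bound over pairs and coordinates, the deviation is $O(\sqrt s\,r^{3/2})$. This is $O(\sqrt s\lambda)$ because $L\le n^{1/4}$.

Suppose that $s\ge n^{1/4}$. Then $\omega=v^\top A\Omega Z$ is normal, with variance $\varsigma^2$ satisfying $1\lesssim\varsigma^2\lesssim\kappa\wedge s$. The vector $Z^\perp=Z-\omega Av/\varsigma^2$ is independent of $\omega$. Write $h(X)=H(Z)$, where $H$ is bounded and Lipschitz. Then

$$|\omega h|\le|\omega||H(Z^\perp)|+C\omega^2/\varsigma^2,\qquad \mathbb EH(Z^\perp)^2\lesssim r^2+\varsigma^{-2}.$$

By independence, $\mathbb E|\omega h|^q\le C^qq!\,\varsigma^{q-2}(\varsigma^2r^2+1)$ for $q\ge2$. Bernstein's inequality and a union bound give a deviation of order $r+\varsigma r^2\lesssim\rho$. ∎

**Lemma 5 (Normal Order Statistics).** Let $z$ be the ordered sample of $n'=2n_1$ standard normals. There is a fixed $\hat z\in\mathbb R^{n'}$ such that, with probability $1-O(p^{-3})$, we have $|z-\hat z|_2\lesssim\sqrt L$ and the absolute Haar coefficients of $z-\hat z$ sum to $O(L^3)$.

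*Proof.* The distance $\mathcal W_2$ between the empirical law and $\mathbb N(0,1)$ satisfies $\mathbb E\mathcal W_2^2\lesssim\log\log n'/n'$ (Bobkov and Ledoux, 2019, Corollary 6.14). It is an $n'^{-1/2}$-Lipschitz function of the sample. By Gaussian concentration,

$$P(\mathcal W_2>C\lambda)\le p^{-3}. \tag{C.3}$$

Put $u_i=i/(n'+1)$ and $\epsilon_i=\Phi(z_i)-u_i$, with $\epsilon_0=\epsilon_{n'+1}=0$. Differences of uniform order statistics are themselves distributed as uniform order statistics. Binomial tail bounds therefore give, with probability $1-O(p^{-3})$,

$$|\epsilon_{i'}-\epsilon_i|\lesssim(\sqrt{|i'-i|L}+L)/n'\quad\text{for all }i,i'. \tag{C.4}$$

Let $\hat z$ be any fixed realization satisfying $\mathcal W_2\le C\lambda$ and (C.4). If $z$ also satisfies both, the triangle inequality for $\mathcal W_2$ gives $|z-\hat z|_2\lesssim\sqrt L$.

Consider a dyadic interval $(j\ell,(j+1)\ell]$ in the lower half, with $j\ge C'L$ for a large constant $C'$. On this interval, $u_i\asymp u:=j\ell/n'$ and $|\epsilon_i|\le u_i/4$. On $(0,3/4]$, the first two derivatives of $\Phi^{-1}(v)$ are $O(1/v)$ and $O(1/v^2)$. Hence, for $i,i'$ in the interval, the values of $z_i-\Phi^{-1}(u_i)$ differ by at most

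$$C\frac{|\epsilon_{i'}-\epsilon_i|}{u}+C\frac{|\epsilon_i|\,\ell}{n'u^2}\lesssim\frac{L}{j\sqrt\ell}.$$

The same bound holds for $\hat z$, so the corresponding Haar coefficient of $z-\hat z$ is $O(L/j)$. The upper half is symmetric. Summing over $j$ and over levels gives $O(L^3)$. The remaining $O(L^2)$ coefficients contribute $O(L|z-\hat z|_2)$ by Cauchy–Schwarz. ∎

**Lemma 6 (Rank-Based Estimates).** Suppose that $dL^4/n$ is below a small constant, and put $\gamma=\Omega\,\mathbb E[Z(g_0-\bar g)]$ with $\bar g$ held fixed. With high probability,

$$\max_j|\hat A_j-A_j|\lesssim\sqrt\lambda,\qquad|\hat\gamma-\gamma|_\infty\lesssim\lambda+dL^4/n .$$

*Proof. Margins.* Put $f=\hat T_j-T_j$. Both maps are increasing, so the norm of $f$ in $L^2(\Phi)$ equals the $\mathcal W_2$ distance between the two induced laws. By (C.3) for subsample 1 and the Lipschitz property of $T_j$, this is $O(\lambda)$. The Hermite expansion gives $\|f'\|^2\le\|f\|^2+\|f\|\|f''\|\lesssim\lambda$ in $L^2(\Phi)$. Finally, $|\hat A_j-A_j|\le K^2\|f'\|$.

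*Balanced vectors.* Fix $j$ and condition on subsample 1. Each event below has probability $1-O(p^{-2})$. Write $Z_j=\alpha^\top Z_{-j}+\xi$, where $|\alpha|_0\le d$ and $|\alpha|_1\le Kd$. The residual $\xi=(\Omega Z)_j/\Omega_{jj}$ is independent of $Z_{-j}$ and has variance in $[1/K,1]$. With $\hat\varepsilon=Y-\bar g(X)$, we have $\gamma_j=\mathbb E[\hat\varepsilon\xi]/\mathbb E\xi^2$. From now on, these symbols also denote vectors indexed by the pooled sample.

The dictionary $\mathcal D_j$ has at most $p^3$ elements and is a function of $Z_{-j}$. By a union bound over subspaces, any vector that is centered and sub-Gaussian given $Z_{-j}$ is $j$-balanced with the stated probability. This applies to $\xi$.

To see that Step U3 is feasible, let $\bar h=\mathbb E[\hat\varepsilon\mid Z_{-j}]\in[-2K,2K]$. With superscripts denoting subsamples, consider

$$(\hat\varepsilon^{(2)},-\bar h^{(3)})=(\hat\varepsilon^{(2)}-\bar h^{(2)},\,0)+(\bar h^{(2)},-\bar h^{(3)}).$$

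The first summand is conditionally centered and sub-Gaussian. For the second, swap the $i$-th rows of the two subsamples with probability $1/2$, independently over $i$. This preserves the law of $Z_{-j}$ and permutes all dictionary vectors in the same way. The projection norms thus have the same joint law as those of $(\sigma_i\bar h_i^{(2)},-\sigma_i\bar h_i^{(3)})_i$, with independent random signs $\sigma_i$. That vector is also conditionally centered and sub-Gaussian. Hence the sum is $j$-balanced when $C_4$ is large.

*The nodewise fit.* Put $e_l=Z_l-\hat Z_l$. By Lemma 5, $\sum_{l\ne j}\alpha_le_l$ is a combination of unit Haar vectors in $\mathcal D_j$ whose absolute coefficients sum to at most $d_1$. Sampling $d_1$ of them in proportion to these coefficients (Maurey's argument) gives a signed sum of at most $d_1$ such vectors within distance $\sqrt{d_1}$. Consequently,

$$\hat Z_j=f_1+f_2+\xi-e_j .$$

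Here $f_1$ uses at most $2d_1$ dictionary elements. The vector $f_2$ has norm at most $\sqrt{d_1}$ and is a combination of Haar vectors with absolute coefficients summing to at most $2d_1$.

Let $\hat f=\hat Z_j-\hat\xi_j$. The least squares inequality $|\hat f-f_1|_2^2\le2\langle\hat f-f_1,f_2+\xi-e_j\rangle$ and the balance of $\xi$ give $|\hat f-f_1|_2\lesssim\sqrt{d_1L}$. Since $\hat\xi_j-\xi=(f_1-\hat f)+f_2-e_j$, every $j$-balanced $q$ with $|q|_2\lesssim\sqrt n$ satisfies

$$|\langle q,\hat\xi_j-\xi\rangle|+|\hat\xi_j-\xi|_2^2\lesssim d_1L+\sqrt{nL}. \tag{C.5}$$

Taking $q=\xi$ shows that $|\hat\xi_j|_2^2/(2n_1)=\mathbb E\xi^2+O(\lambda+d_1L/n)$.

On subsample 3, the vector $q_j$ is bounded and independent of $\xi^{(3)}$. Together with Bernstein's inequality on subsample 2, this gives $\langle q_j,\xi\rangle/n_1=\mathbb E[\hat\varepsilon\xi]+O(\lambda)$. Apply (C.5) with $q=q_j$, form the ratio, and take a union bound over $j$. ∎

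**Lemma 7 (Identification under Non-Normal Margins).** Under the conditions of Theorem 3, every $g\in\mathcal F$ with $\mu(g)\ge0$ satisfies $|\beta_g-\beta_0|_2\le C_\nu\|g-g_0\|$.

*Proof.* Put $M=\Sigma^{1/2}\mathrm{diag}(T_j'(Z_j))$, so that $Mv$ is the gradient of $X^\top v$ with respect to $\zeta$. Let $v$ be a unit vector. Then $|Mv|_2\le K^{3/2}$. The Jacobian of $Mv$ is $\Sigma^{1/2}\mathrm{diag}(v_jT_j'')\Sigma^{1/2}$, which has Frobenius norm at most $K^2$ and operator norm at most $K^2|v|_\infty$.

*A small-ball bound.* With $f_j=T_j'-\mathbb ET_j'$,

$$\nu^2\le\sum_jv_j^2\,\mathrm{Var}\,T_j'=\mathbb E\langle Mv,\ \Omega^{1/2}(v\circ f)\rangle .$$

By (C.2) and Cauchy–Schwarz, $\mathbb E|Mv|_2^2\gtrsim\nu^4$. Moreover, $|v_j|T_j'\le\sqrt{\Omega_{jj}}\,|Mv|_2$ for every $j$. The event $|Mv|_2\le x$ is therefore impossible unless $|v|_\infty\le K^{3/2}x$. In that case the Poincaré inequality gives $\mathrm{Var}|Mv|_2\lesssim x^2$. By Chebyshev's inequality, $P(|Mv|_2\le x)\le C_\nu x^2$ in either case.

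Let $\Pi$ be a plane containing $\beta_0$ and $\beta_g$, and let $\chi$ be the smallest singular value of $M$ on $\Pi$. A net of $O(1/x)$ points on the unit circle of $\Pi$ gives $P(\chi\le x/2)\le C_\nu x$. Hence, for some $c_\nu>0$,

$$P(\chi\le c_\nu)\le1/(8K^2). \tag{C.6}$$

A variable bounded by $2K$ with mean at least $1/K$ exceeds $1/(2K)$ with probability at least $1/(4K^2)$. By (C.6), it does so jointly with $\chi>c_\nu$ with probability at least $1/(8K^2)$.

Write $H(\zeta)=g_0(X)-g(X)$. Its gradient is $\nabla H=M(m'\beta_0-m_g'\beta_g)$, where each derivative is evaluated at its own index.

*Case $\beta_0^\top\beta_g\le0$.* Taking $U=\nabla H$ in (C.1) gives $\mathbb E|\nabla H|_2^2\lesssim\|g-g_0\|$. On the other hand, $|\nabla H|_2\ge\chi\,|m'-m_g'\beta_0^\top\beta_g|$, and the variable inside the absolute value has mean at least $1/K$. Thus $\|g-g_0\|$ is bounded below by a positive constant depending on $(K,\nu)$. This proves the claim in this case.

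*Case $\beta_0^\top\beta_g>0$.* Write $\beta_0=\sqrt{1-t^2}\,\beta_g+te$, where $t\ge0$ and $e\in\Pi$ is a unit vector orthogonal to $\beta_g$. Then $|\beta_0-\beta_g|_2\le\sqrt2\,t$. Take

$$U=m'(X^\top\beta_0)\big\{|M\beta_g|_2^2\,Me-\langle M\beta_g,Me\rangle M\beta_g\big\}.$$

Both $|U|_2$ and the Frobenius norm of $\nabla U$ are $O(1)$. The field $U$ is orthogonal to $M\beta_g$. Hence $U^\top\nabla H$ equals $t\,m'^2$ times the Gram determinant of $(M\beta_g,Me)$, and this determinant is at least $\chi^4$. By (C.1),

$$t\,\mathbb E[m'^2\chi^4]\le\mathbb E[U^\top\nabla H]\lesssim\|g-g_0\| .$$

Since $m'$ has mean at least $1/K$, the expectation on the left is bounded below by a positive constant depending on $(K,\nu)$. ∎
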